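# Large Fisher Market Games with Complements: A Square Root Law for Pure Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Cole and Tao showed that a Fisher market with $m$ goods, in which no buyer holds more than a $1/L$ fraction of the money, has Price of Anarchy (PoA) at most $\exp(m/L)$. Their theorem requires homogeneous utilities and bids that satisfy gross substitutes. With Leontief bids, the PoA stays at $m$ however large $L$ is. How far can their guarantee be pushed into the range between these two cases?

We study this question for CES utilities and bids. Let $\sigma\le 1/3$ be the smallest elasticity of substitution that the mechanism accepts, let $m\ge3$, and write $\mu=\min\{1,m/L\}$.

* **Pure Nash equilibria.** The worst-case PoA is $1+\Theta(\min\{m,\mu/\sqrt\sigma\})$. For a family of market sizes it equals $\mu/(2\sqrt\sigma)$ up to an additive constant.
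* **Coarse correlated equilibria.** When all elasticities are at most 1, the worst-case PoA is at least $1+\Omega(\min\{m,\mu/(\sigma\ln\frac1\sigma)\})$ and at most $1+O(\min\{m,\mu/\sigma\})$. With no restriction on $m$ or $L$, it is $\Theta(1/(\sigma\ln\frac1\sigma))$.

Thus any fixed positive elasticity preserves the $m/L$ rate. However, up to a logarithmic factor, no-regret outcomes need quadratically more buyers per good than pure equilibria do.

## 1 Introduction

How many buyers does it take before manipulation stops damaging a market?

Consider the Fisher market mechanism. Budgets are public, each buyer reports a utility function, and goods are allocated at the equilibrium prices of the reported market. Cole and Tao [7] measured the size of such a market by its *largeness* $L$, the total budget divided by the largest budget. For homogeneous gross substitutes they bounded the PoA by $\exp(m/L)$, with no need for uncertainty about supply or participation. They also observed that the theorem fails for Leontief functions.

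The CES family connects these two cases. Its elasticity of substitution is at least 1 in the gross substitutes range and tends to 0 at the Leontief end. The results above leave the whole interval $(0,1)$ untreated. They do not say whether largeness helps there at all, or how much of it is needed.

**Pure Nash equilibria.** We construct inefficient equilibria for every smallest elasticity $\sigma\le1/3$, and we prove a matching upper bound. For small $\epsilon$, guaranteeing a PoA of $1+\epsilon$ takes largeness $\Theta(m/(\epsilon\sqrt\sigma))$. The buyers in our examples have linear true utilities. The loss is therefore caused entirely by permitting complementary *bids*.

One might have expected $1/\sigma$, since moving demand by a small amount can move prices by $1/\sigma$ times as much. Here is an informal reason for the square root. If the bids differ from one another by about $\theta$, income effects raise the elasticity of aggregate demand to about $\sigma+\theta^2$. A buyer's deviation from the average bundle then moves prices by about $\theta/(L(\sigma+\theta^2))$. This is largest at $\theta=\sqrt\sigma$.

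**Regret minimization.** The bound of [7] comes from a smoothness argument, so it also covers coarse correlated equilibria. The square root law does not. When elasticities lie in $[\sigma,1]$, we construct coarse correlated equilibria whose loss scales as $1/(\sigma\ln\frac1\sigma)$, and we prove an upper bound within a logarithmic factor of this. Consequently, no smoothness argument can give the correct bound for pure equilibria.

**Roadmap.** Section 2 sets up the model and Section 3 states the theorems. Section 4 treats pure equilibria and Section 5 treats coarse correlated equilibria. Two proofs are deferred to the appendix.

### 1.1 Related Work

The closest work is that of Cole and Tao [7], whose model and efficiency measures we use. Their Leontief example adapts an equilibrium of Brânzei et al. [2] in which all buyers submit the same bid.

Brânzei, Gkatzelis and Mehta [3] studied the Nash welfare of the same mechanism without a largeness assumption. They showed that the PoA lies between $e^{1/e}$ and 2 for linear utilities, and equals the number of buyers for Leontief utilities. Their Leontief instance, like our basic one, has buyers who each want a single good. Our bids and their analysis are different, because with positive elasticity identical bids are no longer an equilibrium of this instance. We know of no earlier PoA bounds for this mechanism that quantify the dependence on an elasticity in $(0,1)$.

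The Fisher market game was introduced by Adsul et al. [1]. Chen et al. [4, 5] bounded the gain of a single manipulator. Qualitative results for large exchange economies go back to Roberts and Postlewaite [13] and Jackson and Manelli [10]. Smoothness is due to Roughgarden [14], and Feldman et al. [8] developed it for large games.

Several of our tools have precedents. Johari and Tsitsiklis [11] derived efficiency bounds from first-order conditions. Weretka [15] identified a trader's price impact with the inverse slope of the other traders' demand. Grandmont [9] showed that heterogeneity makes aggregate demand better behaved. Our Lemma 5.3 is a relative of the convexity estimates for complementary CES markets of Cheung, Cole and Devanur [6]. The leverage scores of Section 4.2 are standard in regression.

## 2 Preliminaries

### 2.1 CES Demands

A CES function has an *elasticity* $s\in(0,\infty)$ and a nonzero vector of *weights* $a\ge0$. Its *support* is $\{j:a_j>0\}$. For $s\ne1$ it is

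$$u(x)=\Big(\sum_{j:a_j>0}a_j^{1/s}x_j^{1-1/s}\Big)^{s/(s-1)},$$

and for $s=1$ it is the Cobb–Douglas function with exponents proportional to $a$. Each such function is monotone, concave and homogeneous of degree 1, and hence superadditive. The function $u(x)=x_j$ is CES for every $s$.

We use two standard facts. With budget $e$, and prices $p$ that are positive on the support, the demand is

$$x_j(p)=e\,\frac{a_jp_j^{-s}}{\sum_ka_kp_k^{1-s}}.\tag{2.1}$$

Let $c(p)$ be the cost of one unit of utility, so that $u(x(p))=e/c(p)$. Then $c(q)/c(p)$ is the power mean of order $1-s$ of the ratios $q_j/p_j$, with weights $p_jx_j(p)/e$.

By (2.1), any bundle $x$ that costs exactly $e$ at positive prices $p$ is the demand of some CES function of elasticity $s$: take $a_j=x_jp_j^s$.

### 2.2 Definitions for Large Fisher Markets

There is one unit of each good. Buyer $i$ has a public budget $e_i>0$, and $E=\sum_ie_i$. Fix a set $I$ of permitted elasticities. All true utilities $u_i$ and all bids $b_i$ are CES functions with elasticity in $I$. Different buyers may use different elasticities.

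As in [3], the mechanism discards goods that lie in the support of no bid, and we give these goods price 0. It then implements the equilibrium of the reported market. This equilibrium is unique, the remaining goods have positive prices and sell out, and the prices sum to $E$.

**Definition 2.1.** An *$(m,L)$-market* has at most $m$ goods and satisfies $E/\max_ie_i\ge L$. Throughout, $\mu=\min\{1,m/L\}$.

Let $(p^*,x^*)$ be the outcome of truthful bidding, and let $u_i^*=u_i(x_i^*)$. For numbers $f_i$ indexed by the buyers, write $\langle f\rangle=\sum_ie_if_i/E$.

**Definition 2.2** ([7]). For an equilibrium in which buyer $i$ has expected utility $U_i$, set

$$\mathrm{GPoA}=\prod_i(u_i^*/U_i)^{e_i/E},\qquad \mathrm{PoA}=\frac1{\langle U/u^*\rangle}.$$

The second measure is the ratio of total utilities under the consistent scaling $u_i^*=e_i$. By the AM–GM inequality, $\mathrm{PoA}\le\mathrm{GPoA}$. We prove lower bounds for PoA and upper bounds for GPoA, so all our results apply to both.

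Let $\xi_i=\max_jx^*_{ij}$. Given the prices $p$ of a bid profile, let $r_i=p\cdot x_i^*/e_i$. Since $x^*$ is feasible,

$$\langle r\rangle\le1.\tag{2.2}$$

In an $(m,L)$-market we also have

$$\langle f\rangle\le\mu\quad\text{whenever }0\le f_i\le1\text{ and }\textstyle\sum_if_i\le m.\tag{2.3}$$

In particular, (2.3) applies to $f_i=\max_jx_{ij}$ for every feasible allocation $x$, and hence to $\xi$.

### 2.3 Regret Minimization

A *coarse correlated equilibrium* (CCE) is a distribution over bid profiles under which no buyer gains in expectation by switching to a fixed bid. Pure and mixed Nash equilibria are CCEs. So is the empirical distribution of any sequence of play in which no buyer has regret.

**Lemma 2.1.** Every CCE of an $(m,L)$-market has $\mathrm{GPoA}\le m$.

*Proof.* The bundle $(e_i/E)\mathbf 1$ always costs $e_i$. Truthful bidding therefore guarantees buyer $i$ utility at least $(e_i/E)u_i(\mathbf1)$; this is the proportionality property noted in [3]. Also $u_i^*\le\xi_iu_i(\mathbf1)$. Thus $\mathrm{GPoA}\le\langle u^*/U\rangle\le\sum_i\xi_i\le m$. ∎

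## 3 Our Results

All implicit constants are absolute.

### 3.1 Results for Pure Nash Equilibria

**Theorem 3.1.** Let $0<\sigma\le1/3$ and $\sigma\in I$.

(i) For all $m\ge3$ and $L\ge1$, some $(m,L)$-market has a pure Nash equilibrium with
$$\mathrm{PoA}\ge1+\frac1{192}\min\Big\{m,\frac\mu{\sqrt\sigma}\Big\}.$$

(ii) Let $n\ge1$ be an integer such that $K=\lfloor1/((2n-1)\sqrt\sigma)\rfloor\ge2$. If $m$ is a multiple of $K$ and $L=nm$, then some $(m,L)$-market has a pure Nash equilibrium with
$$\mathrm{PoA}\ge\frac\mu{2\sqrt\sigma}-1.$$

In these markets all budgets are equal, and each buyer values a single good.

**Theorem 3.2.** Let $0<\sigma\le1/2$ and $I\subseteq[\sigma,\infty)$. Every pure Nash equilibrium of an $(m,L)$-market has
$$\mathrm{GPoA}\le\min\Big\{m,\ \ 1+\frac{2\mu}{\sqrt\sigma},\ \ 6+\frac\mu{2\sqrt\sigma}\Big\}.$$

When $\min I=\sigma\le1/3$ and $m\ge3$, the two theorems match up to a constant factor in $\mathrm{PoA}-1$, simultaneously in $m$, $L$ and $\sigma$. For the sizes in Theorem 3.1(ii), they match up to an additive 7. In particular, the worst pure PoA over markets of all sizes is $1/(2\sqrt\sigma)+O(1)$.

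### 3.2 Results for Coarse Correlated Equilibria

**Theorem 3.3.** Let $0<\sigma\le1/3$ and $\sigma\in I\subseteq[\sigma,1]$. For all $m\ge3$ and $L\ge1$, some $(m,L)$-market has a CCE with
$$\mathrm{PoA}\ge1+\Omega\Big(\min\Big\{m,\frac\mu{\sigma\ln(1/\sigma)}\Big\}\Big).$$

**Theorem 3.4.** Let $0<\sigma\le1/2$, $I\subseteq[\sigma,1]$ and $Y=\mu/\sigma$. Every CCE of an $(m,L)$-market has
$$\mathrm{GPoA}\le\min\Big\{m,\ 1+O\Big(\frac Y{\ln(2+Y)}\Big)\Big\}.$$

These two bounds match up to a constant factor when $\sigma$ is fixed, and also when $Y\ge\sigma^{-c}$ for a fixed $c>0$. The latter case includes $\mu=1$, so the worst case over markets of all sizes is $\Theta(1/(\sigma\ln\frac1\sigma))$.

**Remark.** In the remaining range we leave a gap of at most a factor $O(\ln\frac1\sigma)$. Mixed Nash equilibria obey Theorem 3.4, but we do not know whether they obey the square root law.

## 4 Pure Nash Equilibria

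### 4.1 The Lower Bound

For $K\ge2$ and $n\ge1$, a *$(K,n)$-block* has $K$ goods and $M=nK$ buyers, each with budget 1. For each good $j$ there are $n$ buyers *of type $j$*, whose utility is $x_j$. Truthful bidding gives every buyer utility $1/n$.

An *equilibrium of the block* is a distribution over its buyers' bids, all supported on its own goods, with the following property. No buyer of the block gains from a fixed deviation, even if the block is part of a larger market whose other buyers bid only on other goods. In our constructions all buyers of the block have the same expected utility $U$. We call $1/(nU)$ the *ratio* of the equilibrium.

Theorem 3.1 follows from the next two lemmas.

**Lemma 4.1.** Let $\sigma\in I$ with $\sigma\le1/3$. If $(2n-1)K\sqrt\sigma\le1$, the $(K,n)$-block has a pure equilibrium with ratio at least $K-(K-1)/(2n)$. In any case, the $(2,1)$-block has a pure equilibrium with ratio at least $4/3$.

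**Lemma 4.2.** Let $B\ge2$ be an integer. Suppose that the $(K,\lfloor B/K\rfloor)$-block has an equilibrium with ratio at least $(K+2)/3$, for $K=2$ and for every integer $K$ with $2\le K\le B/4$. Then for all $m\ge3$ and $L\ge1$, some $(m,L)$-market has a CCE with
$$\mathrm{PoA}\ge1+\tfrac1{48}\min\{m,B\mu\}.$$
This CCE is a pure Nash equilibrium if the block equilibria are pure.

Lemma 4.2 is proved in the appendix by placing blocks side by side.

*Proof of Theorem 3.1.* For (i), take $B=\max\{2,\lfloor1/(2\sqrt\sigma)\rfloor\}$, which is at least $1/(4\sqrt\sigma)$. If $B=2$, Lemma 4.2 needs only the $(2,1)$-block. Otherwise, every block it needs has $nK\le1/(2\sqrt\sigma)$. Lemma 4.1 then gives ratio at least $(K+1)/2\ge(K+2)/3$.

For (ii), use $m/K$ copies of the $(K,n)$-block. Here $\mu=1/n$, and the ratio is at least
$$K\,\frac{2n-1}{2n}\ge\frac1{2n\sqrt\sigma}-1.\qquad∎$$

*Proof of Lemma 4.1.* For $0\le\alpha<1$, define the *$\alpha$-profile* as follows. Each buyer bids with elasticity $\sigma$, placing weight 1 on her own good and weight $1-\alpha$ on each other good of the block. Her weights sum to
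$$R=K-(K-1)\alpha.$$
By (2.1), the market clears when every price is $n$, and each buyer gets $1/(nR)$ of her own good. So the ratio is $R$.

We claim that the $\alpha$-profile is an equilibrium whenever
$$\sigma R\,(nR-1)=(1-\sigma)\,\alpha\,(1-n\alpha).\tag{4.1}$$

Let a buyer $i$ of type 1 submit an arbitrary bid. The resulting prices $q_1,\dots,q_K$ in the block are positive, and their sum is at most $M$. Put $t_l=q_l^{1-\sigma}$ and $\gamma=1/(1-\sigma)>1$, and let $a_h$ be the weight vector of buyer $h$. Sums over $h$ range over the block. The other buyers' demand for good 1 is
$$y=q_1^{-\sigma}\sum_{h\ne i}\frac{a_{h1}}{a_h\cdot t}.$$
Therefore $My\ge y\sum_lq_l=G(t)/C(t)$, where
$$G(t)=\sum_lt_1\Big(\frac{t_l}{t_1}\Big)^{\gamma},\qquad C(t)=\Big(\sum_{h\ne i}\frac{a_{h1}}{a_h\cdot t}\Big)^{-1}.$$

The function $G$ is convex, being a sum of perspectives of a convex function. The function $C$ is concave, being a multiple of a weighted harmonic mean of linear functions. Both are homogeneous of degree 1. Moreover, $G(\mathbf1)=K$ and $C(\mathbf1)=R/(nR-1)$.

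Fix $l\ne1$. Since $K(1-\alpha)=R-\alpha$,
$$K\sum_{h\ne i}a_{h1}a_{hl}=n(R^2-\alpha^2)-(R-\alpha)=R(nR-1)+\alpha(1-n\alpha).$$
Hence, at $t=\mathbf1$,
$$\partial_l\ln G=\frac\gamma K,\qquad \partial_l\ln C=\frac{\sum_{h\neq i}a_{h1}a_{hl}}{R(nR-1)}=\frac1K\Big(1+\frac{\alpha(1-n\alpha)}{R(nR-1)}\Big).$$
These two derivatives are equal by (4.1).

Let $\lambda=G(\mathbf1)/C(\mathbf1)$. The convex function $G-\lambda C$ vanishes at $\mathbf1$, as do its partial derivatives for $l\ne1$. By Euler's identity, so does the remaining partial derivative. Thus $G\ge\lambda C$ everywhere, and
$$y\ge\frac\lambda M=1-\frac1{nR}.$$
The deviator gets at most $1/(nR)$ of good 1, which proves the claim.

It remains to solve (4.1). At $\alpha=0$, its left side is the larger. At $\alpha=1/(2n)$, its left side is at most its right side exactly when $(nR-\frac12)^2\le1/(4\sigma)$. At that point $nR-\frac12=(2n-1)K/2$, so this inequality is our hypothesis. By continuity, there is a solution with $\alpha\le1/(2n)$, and it has $R\ge K-(K-1)/(2n)$.

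For the $(2,1)$-block, $\alpha=2\sigma$ solves (4.1) and gives $R=2-2\sigma\ge4/3$. ∎

### 4.2 The Upper Bound

Fix a pure Nash equilibrium with prices $p$ and allocation $x$. We may assume there are at least two buyers. Define
$$A=\sum_h\frac{x_hx_h^{\mathsf T}}{e_h},\qquad\tau_i=\frac{x_i^{\mathsf T}A^+x_i}{e_i},$$
where $A^+$ is the pseudoinverse. The $\tau_i$ are leverage scores. They lie in $(0,1]$ and sum to $\operatorname{rank}A\le m$, so $\langle\tau\rangle\le\mu$ by (2.3). By Cauchy–Schwarz,
$$(w\cdot x_i)^2\le e_i\tau_i\,w^{\mathsf T}Aw\quad\text{for every }w.\tag{4.2}$$

Set $\kappa=1/(2\sqrt{\sigma(1-\sigma)})$. The theorem follows from a bound for each buyer.

**Lemma 4.3.** For every buyer $i$,
$$\frac{u_i^*}{u_i(x_i)}\le r_i+\xi_i+\kappa\sqrt{r_i\tau_i\xi_i}.$$

*Proof of Theorem 3.2.* The bound $m$ is Lemma 2.1. For the other two, let $\beta_i=\kappa(\tau_i+\xi_i)/2$, so that $\langle\beta\rangle\le\kappa\mu$ and $\xi_i\le2\beta_i/\kappa$. The bound in Lemma 4.3 is at most $r_i+\xi_i+\beta_i\sqrt{r_i}$. This in turn is at most each of
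$$\sqrt{r_i+\xi_i}\,\big(\sqrt{r_i+\xi_i}+\beta_i\big)\qquad\text{and}\qquad\big(\sqrt{r_i}+2/\kappa\big)\big(\sqrt{r_i}+\beta_i\big).$$
Apply the weighted AM–GM inequality to each factor separately. Concavity of the square root, (2.2) and (2.3) then give
$$\mathrm{GPoA}\le1+\mu+\sqrt2\,\kappa\mu\qquad\text{and}\qquad\mathrm{GPoA}\le(1+2/\kappa)(1+\kappa\mu).$$
For $\sigma\le1/2$ we have $1\le\kappa\le1/\sqrt{2\sigma}$ and $\kappa\le\frac1{2\sqrt\sigma}+\frac12$. The stated bounds follow. ∎

*Proof of Lemma 4.3.* Let $J$ be the union of the supports of the other buyers' bids. For positive prices $q$ on $J$, let $y(q)$ be their total demand, which is zero outside $J$. For $j\in J$ we have $y_j(p)=1-x_{ij}>0$.

**Step 1: attainable bundles.** Suppose that $y(q)\le\mathbf1$ and
$$\sum_{j\in J}q_j(1-y_j(q))<e_i.\tag{4.3}$$
We show that buyer $i$ can obtain at least $\mathbf1-y(q)$.

If some goods lie outside $J$, give them positive prices that use up the rest of her budget. Otherwise, scale $q$ up until its entries sum to $E$, which only reduces $y$. In both cases, the bundle left over by the other buyers costs exactly $e_i$ at positive prices. She bids a CES function that demands this bundle, and these prices then clear the market.

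**Step 2: price impact.** Let $H=-Dy(p)$, a symmetric matrix indexed by $J$. Let $s_h\ge\sigma$ be the elasticity of $b_h$. Differentiating (2.1) gives
$$w^{\mathsf T}Hw=\sum_{h\ne i}\left[\frac{(w\cdot x_h)^2}{e_h}+s_h\Big(\sum_{j\in J}\frac{x_{hj}w_j^2}{p_j}-\frac{(w\cdot x_h)^2}{e_h}\Big)\right].$$
The expression multiplying $s_h$ is nonnegative by Cauchy–Schwarz. Consequently,
$$w^{\mathsf T}Hw\ge\sigma Q(w)+(1-\sigma)\sum_{h\ne i}\frac{(w\cdot x_h)^2}{e_h},\qquad Q(w)=\sum_{j\in J}\frac{(1-x_{ij})w_j^2}{p_j}.\tag{4.4}$$
In particular, $H$ is positive definite.

**Step 3: a small deviation.** Choose any $\theta>r_i+\kappa\sqrt{r_i\tau_i\xi_i}$. Set
$$d_j=x^*_{ij}(1-x_{ij}),\qquad x(\epsilon)=x_i+\epsilon(d-\theta x_i).$$
For small $\epsilon>0$ we have $0\le x(\epsilon)\le\mathbf1$. By the inverse function theorem, there are prices $q(\epsilon)$ with $q(0)=p$ and $y(q(\epsilon))=\mathbf1-x(\epsilon)$ on $J$. Step 4 shows that these prices satisfy (4.3) for small $\epsilon>0$. By Step 1, buyer $i$ can then obtain at least $x(\epsilon)$.

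Since $d\ge x_i^*-\xi_ix_i$, the Nash condition and superadditivity give
$$u_i(x_i)\ge u_i(x(\epsilon))\ge\big(1-\epsilon(\theta+\xi_i)\big)u_i(x_i)+\epsilon u_i^*.$$
So $u_i^*\le(\theta+\xi_i)u_i(x_i)$. Letting $\theta$ decrease to its lower limit proves the lemma.

**Step 4: the deviation is affordable.** If buyer $i$ spends less than $e_i$ on $J$, then (4.3) holds by continuity. Otherwise $x_i$ is supported on $J$, and we restrict all vectors to $J$. Put
$$\ell=\frac{x_i^{\mathsf T}H^{-1}x_i}{e_i},\qquad w=\frac{H^{-1}x_i}{1+\ell}.$$
As $q'(0)=H^{-1}(d-\theta x_i)$, the derivative of the cost $q(\epsilon)\cdot x(\epsilon)$ at 0 is
$$(p+H^{-1}x_i)\cdot(d-\theta x_i)\le(1+\ell)\,(e_ir_i+w\cdot d-\theta e_i).\tag{4.5}$$

We now bound $w\cdot d$. Let $\eta=w\cdot x_i$. Since $(H+x_ix_i^{\mathsf T}/e_i)w=x_i$, inequalities (4.4) and (4.2) yield
$$\eta=w^{\mathsf T}Hw+\frac{\eta^2}{e_i}\ge\sigma Q(w)+(1-\sigma)\,w^{\mathsf T}Aw\ge\sigma Q(w)+\frac{(1-\sigma)\eta^2}{e_i\tau_i}.$$
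Maximizing $\eta-(1-\sigma)\eta^2/(e_i\tau_i)$ over $\eta$ shows that $Q(w)\le\kappa^2e_i\tau_i$. By Cauchy–Schwarz,
$$(w\cdot d)^2\le Q(w)\sum_{j\in J}p_j(x^*_{ij})^2(1-x_{ij})\le\kappa^2e_i^2\,r_i\tau_i\xi_i.$$
By the choice of $\theta$, the derivative in (4.5) is negative. The cost equals $e_i$ at $\epsilon=0$, so (4.3) holds for small $\epsilon>0$. ∎

**Comparison with the method of [7].** Cole and Tao show that adding a buyer lowers no price. It follows that no price rises by more than her budget, and so truthful bidding is a good deviation. With complements, this monotonicity fails. Lemma 4.3 instead uses a small deviation tailored to the equilibrium at hand, and it charges the resulting price impact to leverage scores. The next section shows that a deviation fixed in advance cannot give the same bound.

## 5 Coarse Correlated Equilibria

### 5.1 The Lower Bound

We mix truthful bidding with a profile of nearly identical bids. To profit from the latter, a buyer must bid on goods she does not want. The same bid then costs her at least as much against truthful opponents.

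**Lemma 5.1.** Let $\sigma\le1/3$ and $\sigma\in I\subseteq[\sigma,1]$. If $n\ge2$ and $M=nK\le1/(32\sigma\ln\frac1\sigma)$, then the $(K,n)$-block has an equilibrium with ratio at least $(K+2)/3$.

*Proof of Theorem 3.3.* Let $B_0=1/(32\sigma\ln\frac1\sigma)$. If $B_0\ge4$, apply Lemma 4.2 with $B=\lfloor B_0\rfloor$. Every block it needs has $n\ge2$, so Lemma 5.1 applies. Otherwise, take $B=2$ and use Lemma 4.1. In both cases $B\ge B_0/2$. ∎

*Proof of Lemma 5.1.* With probability $1/(K+1)$, everyone bids truthfully. With the remaining probability, the buyers play the $\alpha$-profile of Section 4.1 with $\alpha=\sigma$.

Consider a buyer of type 1. Suppose she gets $x_1^{\rm tr}$ of her good in the first state and $x_1$ in the second. Her expected utility $U$ then satisfies
$$(K+1)\,nU=nx_1^{\rm tr}+Mx_1.\tag{5.1}$$
If she does not deviate, $nx_1^{\rm tr}=1$ and $Mx_1=K/(K-(K-1)\sigma)\in[1+\sigma/2,\,5/4]$. The ratio is therefore at least $4(K+1)/9\ge(K+2)/3$.

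Now let her deviate to a bid with elasticity $s\le1$ and weights $a$. We may assume $a_1>0$. With $l$ ranging over the goods of the block, put
$$W=\sum_{l\ne1}\frac{a_l}{a_1},\qquad\delta=\frac W{1+W}.$$
We show that
$$nx_1^{\rm tr}\le1-\delta/2\qquad\text{and}\qquad Mx_1\le1+\delta/2+\sigma/4.$$
By (5.1), these inequalities prove that the deviation is unprofitable.

**The truthful state.** The price of good 1 is at most $n$, and every other price in the block is at least $n$. By (2.1) and $s\le1$, she spends at least $a_l/a_1$ times as much on good $l$ as on good 1. So she spends at most $1-\delta$ on good 1. Since $n\ge2$,
$$nx_1^{\rm tr}\le\frac{n(1-\delta)}{n-\delta}\le1-\frac\delta2.$$

**The second state.** Let $x$ be her bundle and $q$ the prices. We may assume $x_1>1/M$. Put $\pi_l=q_l/q_1$ and $d_l=x_1-x_l$.

She pays at most a $1/M$ fraction of the money spent in the block. Hence $\sum_l\pi_lx_l\le\frac1M\sum_l\pi_l$, and so
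$$x_1-\frac1M\le\frac{\sum_{l:d_l>0}\pi_ld_l}{\sum_l\pi_l}.\tag{5.2}$$

Every other buyer demands goods $l$ and 1 in a ratio of at most $\pi_l^{-\sigma}/(1-\sigma)$. The same is then true of their totals, $1-x_l$ and $1-x_1$. For $d_l>0$, this gives
$$\pi_l\le(1-\sigma)^{-1/\sigma}\Big(\frac{1-x_1}{1-x_l}\Big)^{1/\sigma}\le4\exp(-d_l/\sigma).\tag{5.3}$$

Let $d_0=2\sigma\ln\frac1\sigma$, so that $\sigma\le d_0\le1/(16M)$. We split the goods in (5.2) into two groups.

* If $d_l>d_0$, then (5.3) gives $\pi_ld_l\le4d_0\sigma^2$. Since $K\sigma\le1$, these goods together contribute at most $4Kd_0\sigma^2\le\sigma/(4M)$.
* If $0<d_l\le d_0$, then $x_l\ge x_1/2$. Her own demand and (5.3) give
$$\frac{\pi_l}2\le\frac{\pi_lx_l}{x_1}=\frac{a_l}{a_1}\pi_l^{1-s}\le\frac{4a_l}{a_1}.$$
The $\pi_l$ in this group thus sum to at most $8W$. Since $\pi_1=1$, the group contributes at most $d_0\cdot8W/(1+8W)\le8d_0\delta\le\delta/(2M)$.

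Adding the two contributions completes the proof. ∎

### 5.2 The Upper Bound

Assume the hypotheses of Theorem 3.4. Fix any bid profile $b$, with prices $p$ and allocation $x$. Let $x_i'$ be the bundle that buyer $i$ obtains if she alone switches to truthful bidding, and let $R_i=u_i^*/u_i(x_i')$.

**Lemma 5.2.** For every $b$,
$$\prod_iR_i^{e_i/E}\le1+O\Big(\frac Y{\ln(2+Y)}\Big).$$

*Proof of Theorem 3.4.* In a CCE, $\ln U_i\ge\ln\mathbb E_b[u_i(x_i')]\ge\mathbb E_b[\ln u_i(x'_i)]$. Hence $\ln\mathrm{GPoA}\le\mathbb E_b\langle\ln R\rangle$. Now apply Lemmas 5.2 and 2.1. ∎

To prove Lemma 5.2, we bound how far one buyer moves the prices. Let $q$ be the prices after buyer $i$ switches, and define
$$D_j=\sigma p_j+(1-\sigma)q_j-p_j^\sigma q_j^{1-\sigma}\ge0.$$

**Lemma 5.3.** We have
$$\sum_j(1-x_{ij})D_j\le(q-p)\cdot(x_i'-x_i)\qquad\text{and}\qquad\sum_jD_j\le3e_i.$$

When $Y$ is small, we also need the following estimate, which is proved in the appendix. Let $\chi_i=\max_jx_{ij}$.

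**Lemma 5.4.** $\sqrt{R_i}\le\sqrt{r_i+448\,\xi_i/\sigma}+11(\xi_i+\chi_i)/\sigma$.

*Proof of Lemma 5.2.* By Lemma 5.4, (2.2) and (2.3),
$$\prod_iR_i^{e_i/E}\le\langle\sqrt R\rangle^2\le\big(\sqrt{1+448Y}+22Y\big)^2\le(1+246Y)^2.$$
This suffices when $\ln Y\le8$.

Suppose that $\ln Y>8$. Since $Y\le1/\sigma$, we have $\sigma\ln Y\le1$. If $q_j>\sqrt Y\,p_j$, then
$$D_j\ge q_j\big(1-\sigma-Y^{-\sigma/2}\big)\ge q_j\sigma\Big(\frac{\ln Y}4-1\Big)\ge\frac{q_j\sigma\ln Y}8.$$
So every good satisfies $q_j\le\sqrt Y\,p_j+8D_j/(\sigma\ln Y)$.

Because $x_i'$ is an optimal bundle at prices $q$, homogeneity gives $R_i\le q\cdot x_i^*/e_i$. By Lemma 5.3,
$$R_i\le\sqrt Y\,r_i+\frac{24\,\xi_i}{\sigma\ln Y}.$$
Thus $\langle R\rangle\le\sqrt Y+24Y/\ln Y$, and the AM–GM inequality finishes the proof. ∎

*Proof of Lemma 5.3.* Fix $h\ne i$. Let $c_h$ be the unit cost of her bid, and let $\hat x_h$ be her demand at prices $q$. Put
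$$Z=\frac1{e_h}\sum_jx_{hj}\,p_j^\sigma q_j^{1-\sigma}.$$
Her elasticity is at least $\sigma$, so the power mean inequality gives $c_h(q)/c_h(p)\le Z^{1/(1-\sigma)}$. Therefore
$$p\cdot\hat x_h\ge c_h(p)\,b_h(\hat x_h)=e_h\frac{c_h(p)}{c_h(q)}\ge e_hZ^{-1/(1-\sigma)}\ge e_h\Big(1-\frac{Z-1}{1-\sigma}\Big),$$
where the last step uses convexity. It follows that
$$q\cdot x_h+p\cdot\hat x_h-2e_h\ge\frac1{1-\sigma}\sum_jx_{hj}D_j\ge\sum_jx_{hj}D_j.$$

Sum this over $h\ne i$, using
$$\sum_{h\ne i}q\cdot x_h=E-q\cdot x_i-\sum_{j:p_j=0}q_j,\qquad\sum_{h\ne i}p\cdot\hat x_h\le E-p\cdot x_i'.$$
Since $D_j\le q_j$ when $p_j=0$, we obtain
$$\sum_j(1-x_{ij})D_j\le2e_i-q\cdot x_i-p\cdot x_i'=(q-p)\cdot(x_i'-x_i).$$
Adding the inequality $\sum_jx_{ij}D_j\le e_i+q\cdot x_i$ gives the second claim. ∎

## References

[1] B. Adsul, Ch. S. Babu, J. Garg, R. Mehta and M. Sohoni. Nash equilibria in Fisher market. *SAGT*, 2010.

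[2] S. Brânzei, Y. Chen, X. Deng, A. Filos-Ratsikas, S. K. S. Frederiksen and J. Zhang. The Fisher market game: equilibrium and welfare. *AAAI*, 2014.

[3] S. Brânzei, V. Gkatzelis and R. Mehta. Nash social welfare approximation for strategic agents. *EC*, 2017. arXiv:1607.01569.

[4] N. Chen, X. Deng and J. Zhang. How profitable are strategic behaviors in a market? *ESA*, 2011.

[5] N. Chen, X. Deng, H. Zhang and J. Zhang. Incentive ratios of Fisher markets. *ICALP*, 2012.

[6] Y. K. Cheung, R. Cole and N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*, 2013.

[7] R. Cole and Y. Tao. Large market games with near optimal efficiency. *EC*, 2016. arXiv:1508.07370.

[8] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis. The price of anarchy in large games. *STOC*, 2016.

[9] J.-M. Grandmont. Transformations of the commodity space, behavioral heterogeneity, and the aggregation problem. *J. Economic Theory* 57, 1992.

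[10] M. O. Jackson and A. M. Manelli. Approximately competitive equilibria in large finite economies. *J. Economic Theory* 77, 1997.

[11] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research* 29, 2004.

[12] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Mathematical Analysis and Applications* 361, 2010.

[13] D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica* 44, 1976.

[14] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 2015.

[15] M. Weretka. Endogenous market power. *J. Economic Theory* 146, 2011.

## A Omitted Proofs

### A.1 Proofs from Section 4

*Proof of Lemma 4.2.* Let $X=\min\{m,B\mu\}$. We use blocks on disjoint sets of goods, each playing its own equilibrium. All budgets are 1, so the largeness equals the number of buyers.

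**Case $X\ge8$.** Take $K=\lfloor X/4\rfloor$, so that $2\le K\le B/4$. Use $\lfloor m/K\rfloor\ge m/(2K)$ copies of the $(K,\lfloor B/K\rfloor)$-block. Each copy has at least $B/2$ buyers. The total number of buyers is therefore at least
$$\frac{Bm}{4K}\ge\frac{Bm}X\ge\frac m\mu\ge L.$$
Since $X<4(K+1)\le12(K-1)$, the PoA is at least $1+(K-1)/3\ge1+X/36$.

**Case $X<8$.** Use $\lfloor(m-1)/2\rfloor\ge m/4$ copies of the $(2,\lfloor B/2\rfloor)$-block. Together they have at least $Bm/6$ buyers. If they have fewer than $L$, add one more good, along with enough buyers who value only that good to bring the total to $\lceil L\rceil\le2L$.

The added buyers bid truthfully. This is a best response for each of them, because everyone else's spending on the added good is fixed.

The fraction of all buyers who belong to blocks is at least $\min\{1,Bm/(12L)\}\ge X/12$. Each of them receives at most $3/4$ of her truthful utility, while the added buyers receive exactly their truthful utility. Hence
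$$\mathrm{PoA}\ge\frac1{1-X/48}\ge1+\frac X{48}.\qquad∎$$

### A.2 Proofs from Section 5

*Proof of Lemma 5.4.* Rescale money so that $e_i=1$. Drop the subscript $i$ from $R,r,\xi,\chi,x,x'$ and $x^*$. We may assume $R>r$.

Define
$$\Delta=\sum_j\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}},$$
omitting goods with $p_j=q_j=0$. Since $\sigma\le1/2$, the AM–GM inequality gives
$$D_j-\sigma(\sqrt{p_j}-\sqrt{q_j})^2=(1-2\sigma)q_j+2\sigma\sqrt{p_jq_j}-p_j^\sigma q_j^{1-\sigma}\ge0.$$
This is the refinement of Young's inequality in [12]. Together with Lemma 5.3, it implies
$$\sigma\Delta\le4\sum_jD_j\le12.\tag{A.1}$$

Put
$$z=x^*/R,\qquad T=(q-p)^+\cdot z,\qquad t=\min\{T,1\},\qquad S=q\cdot z-1.$$
The bundle $z$ has the same utility as $x'$, so $S\ge0$. Also $q\cdot z\le p\cdot z+T$ and $p\cdot z=r/R<1$. Hence
$$S\le T,\qquad0<1-r/R\le t.\tag{A.2}$$

By Cauchy–Schwarz,
$$T^2\le\Delta\sum_jq_jz_j^2\le\Delta\,\frac\xi R\,(1+T).$$
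The function $T^2/(1+T)$ is increasing, so
$$Rt^2\le2\xi\Delta.\tag{A.3}$$

**Step 1: $(q-p)\cdot x'\le10\,T$.** Let $s\le1$ be the elasticity of the true utility, and let $c$ be its unit cost. Then $R=c(q)/c(p^*)$.

On the support of the true utility, put $\omega_j=q_j/(Rp_j^*)$ and $\nu_j=p_j^*x_j^*$. The $\nu_j$ sum to 1, and (2.1) gives
$$q_jz_j=\nu_j\omega_j,\qquad q_jx_j'=\nu_j\omega_j^{1-s}.$$
The $\nu$-weighted power mean of order $1-s$ of the $\omega_j$ equals $c(q)/(Rc(p^*))=1$. Equivalently, $\sum_j\nu_j\int_1^{\omega_j}v^{-s}\,dv=0$. It follows that
$$S=\sum_j\nu_j\,\phi(\omega_j),\qquad\text{where}\quad\phi(\omega)=\int_1^\omega(1-v^{-s})\,dv\ge0.$$

Suppose that $\omega^{1-s}>2\omega$. Then $\omega<1/2$. Since $v^{-s}-1\ge s(1-v)$, we get $\phi(\omega)\ge s/8$. On the other hand, $\omega^{1-s}\le s+(1-s)\omega$, so $\omega^{1-s}-2\omega\le s$.

Thus $(\omega^{1-s}-2\omega)^+\le8\phi(\omega)$ for every $\omega>0$. Summing with weights $\nu_j$ gives $q\cdot(x'-2z)^+\le8S$. By (A.2),
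$$(q-p)\cdot x'\le2T+q\cdot(x'-2z)^+\le2T+8S\le10\,T.$$

**Step 2: $\sigma\Delta\le160\,t+64\chi/\sigma$.** If $T\ge1$ or $\chi>1/2$, this follows from (A.1).

Otherwise $t=T$ and $1-x_j\ge1/2$ for every $j$. By Cauchy–Schwarz, $(p-q)\cdot x\le\sqrt{\chi\Delta}$. Combining (A.1), Lemma 5.3 and Step 1 gives
$$\frac{\sigma\Delta}8\le\frac12\sum_jD_j\le10\,t+\sqrt{\chi\Delta}\le10\,t+\frac{\sigma\Delta}{16}+\frac{4\chi}\sigma.$$
Rearranging proves the claim.

**Step 3: conclusion.** By (A.3) and Step 2,
$$Rt^2\le448\,\frac\xi\sigma\,\max\Big\{t,\frac\chi\sigma\Big\}.$$
If $t\ge\chi/\sigma$, then (A.2) gives $R-r\le Rt\le448\,\xi/\sigma$. Otherwise, (A.2) gives
$$\sqrt R-\sqrt r\le\frac{R-r}{\sqrt R}\le\sqrt R\,t\le\frac{22\sqrt{\xi\chi}}\sigma\le\frac{11(\xi+\chi)}\sigma.$$
The lemma holds in both cases. ∎
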